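# The Exact Rank Threshold for Unitary Synchronization on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary synchronization asks us to recover matrices $Z_1,\dots,Z_n\in U(r)$ from the products $Z_i^*Z_j$ along the edges of a connected graph. A standard approach relaxes each unknown to a complex $p\times r$ matrix with orthonormal columns and runs local search on the least-squares objective. McRae and Boumal (2024) proved that, with exact measurements, there are no spurious local minima on any graph if $2p\ge 3r$. They conjectured that $p\ge r+1$ suffices. We disprove this conjecture in every case they left open: whenever $r<p<3r/2$, some connected simple graph has a spurious local minimum that is nondegenerate up to symmetry. The exact threshold is therefore $2p\ge 3r$. We then show that the squared loss is responsible for the gap. For $r\ge3$, an explicit logarithmic loss has no spurious second-order critical points on any connected graph once $p\ge r+1$, and no smooth pairwise loss does better.

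## 1 Introduction

Many estimation tasks require us to align objects that can only be compared in pairs. The unknown alignments are group elements, and the available comparisons form a graph that we usually do not control. Least squares is nonconvex here, and its semidefinite relaxation is expensive. A popular compromise is to overparameterize slightly and run local search. This paper determines how much overparameterization is needed for the unitary group.

For example, suppose that $n$ devices record an $r$-dimensional complex signal, each in its own unknown orthonormal basis. Neighboring devices can measure the change of basis between them, and we want a common basis for the network. We would like to choose the size of the relaxation from $r$ alone, and know that local search cannot get stuck however the network is wired.

### 1.1 An (Informal) Problem Statement

Each edge $ij$ carries a measurement $R_{ij}$ of $Z_i^*Z_j$. The rank-$p$ relaxation minimizes
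$$\sum_{ij}\|X_iR_{ij}-X_j\|_{\mathrm F}^2$$
over complex $p\times r$ matrices $X_i$ with orthonormal columns. Call the landscape *benign* if every second-order critical point is a global minimizer. We ask for which $p$ it is benign on every connected graph when the measurements are exact.

For the real version of this problem, the answer is $p\ge r+2$ (McRae and Boumal 2024). This is exactly the range in which the constraint manifold is simply connected. In the complex case, simple connectivity begins at $p=r+1$, but the same authors could prove benignity only for $2p\ge3r$. They conjectured that $p\ge r+1$ is the correct condition, and noted that even a candidate counterexample was lacking (Section 1.3 of their paper). The first undecided case is $U(3)$ at rank $4$.

### 1.2 Our Contributions

We settle the conjecture in the negative, and recover the conjectured rank by changing the loss.

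- *Exact Threshold:* Least squares is benign on every connected graph if and only if $2p\ge3r$ (Theorem 1). The necessity is new for all $p>r$. The spurious minima we construct survive small noise.
- *Fixed and Explicit Graphs:* A single graph refutes the conjecture for every $r\ge3$ (Proposition 1). For $(r,p)=(4,5)$ we also give an explicit $30$-regular counterexample (Proposition 3).
- *An Objective with Optimal Rank:* For $r\ge3$, a logarithmic loss is benign on every connected graph at $p=r+1$ (Theorem 2). This reduces the real dimension per vertex from at least $2r^2$ to $r^2+2r$.

### 1.3 Related Literature

Semidefinite methods for synchronization go back to Singer (2011), and their low-rank factorizations (Burer and Monteiro 2003) are widely used, for instance in robotics (Rosen et al. 2019). Guarantees for generic costs require a rank that grows with $n$ (Boumal et al. 2020, Waldspurger and Waters 2020). Smaller ranks suffice under a bound on the condition number of the dual certificate (Ling 2023, 2026, Rakoto Endor and Waldspurger 2024, McRae 2025). Such bounds do not cover all connected graphs. The matching counterexamples use general cost matrices, whereas ours must come from exact measurements on a graph.

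Guarantees for all graphs originate in the study of oscillator networks. Markdahl et al. (2018, 2020) treated spheres and real Stiefel manifolds, and Markdahl (2021) showed that long cycles obstruct synchronization on multiply connected manifolds. McRae and Boumal (2024) is the closest work. We use their theorem for the sufficiency half of Theorem 1, and we modify their random tangent direction to prove Theorem 2.

Our lower bound discretizes a stable identity map. The stability of identity maps, and the averaging of second variations, are classical topics in the theory of harmonic maps (Smith 1975, Howard and Wei 1986).

## 2 Model and Algorithm

Write $\langle A,B\rangle=\operatorname{tr}A^*B$, let $\|\cdot\|$ be the Frobenius norm, and set
$$\mathrm{St}=\{X\in\mathbb C^{p\times r}:X^*X=I_r\},\qquad k=p-r.$$
Graphs are finite and connected, with positive edge weights $w_{ij}$. In a *simple* graph all weights equal one. Sums indexed by $ij$ count each edge once.

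Suppose $R_{ij}=Z_i^*Z_j$. After the change of variables $X_i\mapsto X_iZ_i^*$, the least-squares objective becomes
$$f(X)=\mathcal E(X),\qquad\text{where}\quad \mathcal E(V):=\sum_{ij}w_{ij}\|V_i-V_j\|^2 .$$
Its global minimizers on $\mathrm{St}^n$ are the *synchronized* points $X_1=\dots=X_n$.

A direction $V$ is tangent at $X$ if every $X_i^*V_i$ is skew-Hermitian. The point $X$ is critical if and only if
$$\sum_j w_{ij}(X_i-X_j)=X_i\Lambda_i\quad\text{for Hermitian }\Lambda_1,\dots,\Lambda_n. \tag{1}$$
At a critical point, the second derivative of $f$ along any curve with velocity $V$ is $2Q(V)$, where
$$Q(V)=\mathcal E(V)-\sum_i\operatorname{tr}(V_i\Lambda_iV_i^*). \tag{2}$$
A critical point is *second-order critical* if its Hessian is positive semidefinite.

The function $f$ is invariant under $(X_i)_i\mapsto(UX_iW)_i$ for $U\in U(p)$ and $W\in U(r)$. Hence the null space of $Q$ contains the *symmetry directions* $V_i=\Omega X_i+X_i\Omega'$, with $\Omega,\Omega'$ skew-Hermitian.

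**Definition 1 (Trap).** A *trap* is a non-synchronized critical point of $f$ at which $Q(V)\ge0$ for all tangent $V$, with equality only for symmetry directions.

### 2.1 A Phase-Penalized Objective

As an alternative to least squares, we propose running local search on
$$g(X)=\sum_{ij}w_{ij}\,\rho(X_iR_{ij},X_j),\qquad \rho(X,Y):=\log\big|1+r-\langle X,Y\rangle\big|. \tag{3}$$
Since $\operatorname{Re}(r-\langle X,Y\rangle)=\frac12\|X-Y\|^2$, the loss $\rho$ is smooth and nonnegative, and it vanishes only when $X=Y$. Near the diagonal,
$$\rho(X,Y)=\tfrac12\|X-Y\|^2+\tfrac12(\operatorname{Im}\langle X,Y\rangle)^2+O(\|X-Y\|^3).$$
Thus $\rho$ adds a penalty on one scalar, the overall phase difference.

To analyze $g$, let $\Gamma\in\mathbb C^{p\times r}$ have independent standard complex Gaussian entries, and put $\beta=1/r$. Move each $X\in\mathrm{St}$ along the curve
$$X(\varepsilon)=e^{-\mathrm i\varepsilon\beta\operatorname{Im}\langle X,\Gamma\rangle}\,(X+\varepsilon V_X)(I+\varepsilon^2V_X^*V_X)^{-1/2},\qquad V_X=\Gamma-X\Gamma^*X. \tag{4}$$
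The curve stays in $\mathrm{St}$ because $X^*V_X$ is skew-Hermitian. McRae and Boumal use the direction $V_X$ in the real case. We add the phase factor.

**Lemma 1 (Second Variation).** *Let $X,Y\in\mathrm{St}$, $N=I-X^*Y$, $z=\operatorname{tr}N$ and $x=\operatorname{Re}z$. Then*
$$\mathbb E\,\frac{d^2}{d\varepsilon^2}\rho(X(\varepsilon),Y(\varepsilon))\Big|_{0}=\operatorname{Re}\left[-\frac{2z(k+z)}{1+z}+\frac{(1+\beta)x(1-\beta z)+2\beta\operatorname{tr}N^2+2\operatorname{tr}N^3}{(1+z)^2}\right]. \tag{5}$$

*Proof.* Let $D=Y-X$. Write $t(\varepsilon)=\langle X(\varepsilon),Y(\varepsilon)\rangle=e^{\varepsilon\xi}t_0(\varepsilon)$, where $t_0$ omits the phase factors and
$$\xi=-\tfrac\beta2\big(\langle D,\Gamma\rangle-\langle\Gamma,D\rangle\big).$$
At $\varepsilon=0$ we have $t=r-z$ and
$$t_0'=\langle\Gamma,YN\rangle+\langle XN^*,\Gamma\rangle,\qquad t_0''=2\langle V_X,V_Y\rangle-\operatorname{tr}\big[(V_X^*V_X+V_Y^*V_Y)X^*Y\big].$$
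We use $\mathbb E\langle A,\Gamma\rangle\langle\Gamma,B\rangle=\langle A,B\rangle$ and $\mathbb E\langle A,\Gamma\rangle\langle B,\Gamma\rangle=0$. These give $\mathbb EV_X^*V_Y=pI+tX^*Y$. Also $\|D\|^2=2x$ and $\langle D,YN\rangle=-\langle XN^*,D\rangle=\operatorname{tr}N^2$. Therefore
$$\mathbb Et_0''=2z(k+z),\quad \mathbb E(t_0')^2=2\operatorname{tr}N^2-2\operatorname{tr}N^3,\quad \mathbb E\,\xi t_0'=-\beta\operatorname{tr}N^2,\quad\mathbb E\xi^2=-\beta^2x.$$
Since $t'=t_0'+\xi t$ and $t''=t_0''+2\xi t_0'+\xi^2t$, we obtain
$$\mathbb Et''=2z(k+z)-2\beta\operatorname{tr}N^2-\beta^2xt,\qquad \mathbb E(t')^2=2\beta z\operatorname{tr}N^2-2\operatorname{tr}N^3-\beta^2xt^2.$$
Substitute these into $\rho''=-\operatorname{Re}\big[t''/(1+z)+(t')^2/(1+z)^2\big]$ and use $1+z+t=1+r$. ∎

## 3 Theoretical Guarantees

We first record standard consequences of nondegeneracy. The proof is in Appendix A.

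**Lemma 2 (Stability of Traps).** *Let $X$ be a trap for the weights $w$.*

*(a) $X$ is a local minimizer of $f$, and gradient flow fails to synchronize from an open set of initial points. Given a neighborhood of the orbit of $X$, every continuous function sufficiently close to $f$ in sup norm has a local minimizer in that neighborhood.*

*(b) If $X'$ is critical for weights $w'$, and $(X',w')$ is sufficiently close to $(X,w)$, then $X'$ is a trap.*

By part (a), a trap yields a spurious local minimum for all sufficiently small measurement errors.

### 3.1 The Exact Threshold for Least Squares

McRae and Boumal (2024, Theorem 4 in the arXiv version) proved that if $2p\ge3r$, then every second-order critical point of $f$ on a connected simple graph is synchronized. Our first result is the converse.

**Theorem 1 (Exact Rank Threshold).** *If $r<p<3r/2$, there is a connected simple graph on which $f$ has a trap. Consequently, for integers $p\ge r\ge1$, the landscape of $f$ is benign on every connected simple graph if and only if $2p\ge3r$.*

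The graph need not grow with the group.

**Proposition 1 (One Graph for Many Ranks).** *If $r<p<3r/2$, there is a connected simple graph that has a trap for the parameters $(mr+s,\,mp+s)$, for all integers $m\ge1$ and $s\ge0$.*

Starting from $(3,4)$, we get one graph that has a trap whenever $r<p\le4r/3$. In particular, it has a trap at $p=r+1$ for every $r\ge3$.

### 3.2 One Extra Dimension Suffices for the Logarithmic Loss

For $r\le2$, least squares is already benign at $p=r+1$. Our second result covers all other $r$.

**Theorem 2 (Optimal Rank).** *Let $r\ge3$ and $p\ge r+1$. On every connected weighted graph, and for all measurements $R_{ij}\in U(r)$, every second-order critical point $X$ of $g$ satisfies*
$$\sum_{ij}w_{ij}\|X_iZ_i^*-X_jZ_j^*\|^2\le C\sum_{ij}w_{ij}\|R_{ij}-Z_i^*Z_j\|^2,$$
*where $C$ depends only on $r$ and $p$. In particular, with exact measurements the landscape of $g$ is benign.*

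The rank cannot be lowered further, by the winding argument of Markdahl (2021). Appendix C gives the short proof in the form we need.

**Proposition 2.** *Let $p=r$, and replace $\rho$ by any nonnegative $C^2$ loss on $U(r)\times U(r)$ that vanishes exactly on the diagonal. With exact measurements, every sufficiently long cycle has a spurious local minimum.*

**Proof Techniques.** If the entries of $X$ are Laplacian eigenvectors with eigenvalue $\lambda$, then $X$ is critical, and $Q$ is the form of $L-\lambda$ restricted to the tangent space. We make $\lambda$ the smallest positive eigenvalue, so that the only negative eigenspace consists of constant fields $\Gamma$.

A tangent field with mean $\Gamma$ must correlate with one of two quadratic fields: the centered version of $XX^*\Gamma$, or $X\Gamma^*X$. Edges that move the column space make the first expensive. Edges that rotate the overall phase make the second expensive. Balancing the two kinds of edges gives stability whenever $2p<3r$. The continuous phase rotation has no counterpart in the real problem.

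### 3.3 Implications for Oscillator Networks

Gradient flow on $f$ is the Kuramoto model on the complex Stiefel manifold, which extends the quantum Kuramoto model of Lohe (2009). Together with the sufficiency theorem of McRae and Boumal, our results show that it synchronizes from almost every initial point, on every connected graph, exactly when $2p\ge3r$.

Higher topological connectivity does not remove the obstruction. The manifold $\mathrm{St}$ is $2k$-connected (Hatcher 2002, Example 4.53), and Theorem 1 applies to $(r,p)=(2k+1,3k+1)$ for every $k\ge1$.

## 4 An Explicit Instance

The proof of Theorem 1 uses an approximation argument. The following counterexample needs none. Let $(r,p)=(4,5)$ and $\zeta=e^{2\pi\mathrm i/60}$, and define the group
$$\mathcal G=\{\omega\in\langle\zeta\rangle^4:\ \omega_1^3=\omega_2^3=\omega_3^3=\omega_4^3\}.$$
The vertices are the $5\times4$ matrices $[\omega_1e_{a_1},\dots,\omega_4e_{a_4}]$, where $\omega\in\mathcal G$ and $a_1,\dots,a_4$ are distinct. Two vertices are adjacent if one is obtained from the other by either of these operations:

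1. Move the nonzero entry of one column to the unused row, and multiply it by a cube root of unity.
2. Multiply the whole matrix by $\zeta^j$, where $1\le|j|\le9$.

This is a connected $30$-regular simple graph on $194{,}400$ vertices.

**Proposition 3.** *The configuration that assigns to each vertex its own matrix is a spurious local minimizer of $f$.*

Appendix D proves this by Fourier analysis on $\mathcal G$, without using Theorem 1.

## 5 Proof of Theorem 1

Fix $r<p<3r/2$, so that $r\ge3$ and $k\ge1$. The proof has four steps, one per subsection.

1. We define two Laplacians on $\mathrm{St}$ and locate the bottom of their spectra.
2. We combine them into a positive polynomial kernel for which the identity map is stable.
3. We discretize the kernel exactly and obtain a trap on a weighted graph.
4. We remove the weights.

Give $\mathrm{St}$ its invariant probability measure. Let $\mathcal P_\ell\subset L^2(\mathrm{St})$ be the space of polynomials of degree at most $\ell$ in the entries of $X$ and $\bar X$, and let $\mathcal H_\ell=\mathcal P_\ell\ominus\mathcal P_{\ell-1}$. Then $\mathcal H_0$ consists of the constants, and $\mathcal H_1$ is spanned by the entries of $X$ and $\bar X$. By Stone–Weierstrass, $L^2=\bigoplus_\ell\mathcal H_\ell$. Scalar operators act on matrix-valued functions entry by entry.

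### 5.1 Two Laplacians

Complete $X$ to a unitary matrix $[X,X_\perp]$. For a standard complex Gaussian $B\in\mathbb C^{k\times r}$, put
$$\gamma_B(\varepsilon)=[X,X_\perp]\exp\left(\varepsilon\begin{bmatrix}0&-B^*\\B&0\end{bmatrix}\right)\begin{bmatrix}I_r\\0\end{bmatrix}=X+\varepsilon X_\perp B-\tfrac{\varepsilon^2}2XB^*B+O(\varepsilon^3).$$
Define
$$\Delta u(X)=-\frac1k\,\mathbb E\,\frac{d^2}{d\varepsilon^2}u(\gamma_B(\varepsilon))\Big|_0,\qquad \Theta u(X)=-\frac{d^2}{d\varepsilon^2}u(e^{\mathrm i\varepsilon}X)\Big|_0 .$$
Differentiation along a one-parameter group of translations of $U(p)$ is skew-adjoint for Haar measure. Hence $\Delta$ and $\Theta$ are symmetric and positive semidefinite on polynomials. Both $\Delta u$ and $\Theta u$ are nonpositive at a minimizer of a real function $u$.

Let $u$ be homogeneous of degree $\ell$. Since $\mathbb EB^*B=kI$, the chain rule gives
$$\Delta u=\ell u+\frac2k\sum_{a,b}\big((XX^*)_{ab}-\delta_{ab}\big)\sum_{i}\frac{\partial^2u}{\partial X_{ai}\,\partial\bar X_{bi}}. \tag{6}$$
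In particular, $\Delta$ does not depend on the choice of $X_\perp$. Both operators preserve each $\mathcal P_\ell$, and hence each $\mathcal H_\ell$.

**Lemma 3.** *For $\alpha\in(1/2,1)$, let $\mathcal L=\alpha\Delta+(1-\alpha)\Theta$.*

*(a) $\mathcal L=0$ on $\mathcal H_0$, $\mathcal L=1$ on $\mathcal H_1$, and $\mathcal L\succeq\alpha\ell$ on $\mathcal H_\ell$.*

*(b) The entries of $XX^*-\frac rpI$ are eigenfunctions with eigenvalue $2\alpha p/k$. For fixed $\Gamma$, the entries of $X\Gamma^*X$ are eigenfunctions with eigenvalue $4-2\alpha$.*

*Proof.* The explicit eigenvalues follow from (6). The pair $(\Delta,\Theta)$ acts as $(1,1)$ on $\mathcal H_1$, as $(2p/k,0)$ on $XX^*-\frac rpI$, and as $(2,4)$ on $X\Gamma^*X$.

It remains to show that $\Delta\succeq\ell$ on $\mathcal H_\ell$. Treat $X$ and $\bar X$ as independent variables. Give formal polynomials the Fischer inner product, in which multiplication by a variable is adjoint to differentiation in that variable. Let $M_{ab}$ be multiplication by $\sum_jX_{aj}\bar X_{bj}$. The part of (6) that preserves degree is
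$$\ell+\frac2k\sum_{a,b}M_{ab}M_{ab}^\dagger,$$
whose eigenvalues are at least $\ell$. The action of $\Delta$ on $\mathcal H_\ell\cong\mathcal P_\ell/\mathcal P_{\ell-1}$ is a quotient of this operator, so its eigenvalues are also at least $\ell$. ∎

### 5.2 The Main Lemma

For $\Gamma\in\mathbb C^{p\times r}$, the field
$$F_\Gamma(X)=X(X^*\Gamma+\Gamma^*X)$$
is normal to $\mathrm{St}$ at every point. Call $V\in L^2(\mathrm{St};\mathbb C^{p\times r})$ *admissible* if $\operatorname{Re}\langle V,F_\Gamma\rangle_{L^2}=0$ for all $\Gamma$. This condition is weaker than tangency. It involves only low-degree moments, which will let us discretize. Let $\Pi$ be the orthogonal projection onto $\mathcal H_1$.

**Lemma 4 (The Main Lemma).** *There are $\kappa,\delta>0$, an integer $d\ge2$, and a symmetric kernel $K:\mathrm{St}\times\mathrm{St}\to(0,\infty)$, polynomial of degree at most $d$ in each argument, whose integral operator has the following properties.*

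*(a) $K=1$ on $\mathcal H_0$, $K=\kappa$ on $\mathcal H_1$, and $K\preceq\kappa$ on $\mathcal H_0^\perp$.*

*(b) $\langle V,(\kappa-K)V\rangle\ge\delta\|V-\Pi V\|^2$ for every admissible $V$.*

*Proof.* **Choosing the parameters.** For $h\ge0$, let $\sigma(\mu)=(\mu-1)/(1+h\mu)$ and
$$\theta=\frac{k}{r\,\sigma(2\alpha p/k)}+\frac{p}{r\,\sigma(4-2\alpha)}.$$
At $\alpha=1/2$ and $h=0$,
$$\theta=\frac{k^2}{r^2}+\frac p{2r}=1-\frac{p\,(3r-2p)}{2r^2}<1. \tag{7}$$
This is where the threshold enters. By continuity, we can fix $\alpha\in(1/2,1)$ and $h>0$ with $\theta<1$.

Let $S=\sigma(\mathcal L)$. By Lemma 3, $S=-1$ on $\mathcal H_0$, $S=0$ on $\mathcal H_1$, and $S\succeq\sigma(2\alpha)>0$ on $\mathcal P_1^\perp$.

**Stability for $S$.** Write an admissible field as $V=\Gamma+\Pi V+W$, where $\Gamma$ is its mean and $W\perp\mathcal P_1$. For this $\Gamma$, decompose
$$F_\Gamma=\tfrac rp\Gamma+F',\qquad F'=\big(XX^*-\tfrac rpI\big)\Gamma+X\Gamma^*X.$$
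The two summands of $F'$ lie in $\mathcal P_1^\perp$, because their $\mathcal L$-eigenvalues exceed $1$. They are orthogonal to each other, because their $\Theta$-eigenvalues differ. Since $XX^*$ has mean $\frac rpI$, their squared $L^2$ norms are $\frac{rk}{p^2}\|\Gamma\|^2$ and $\frac rp\|\Gamma\|^2$. Inverting $S$ on $\mathcal P_1^\perp$, we get
$$\langle F',S^{-1}F'\rangle=\theta\,(r/p)^2\|\Gamma\|^2 .$$

Admissibility says that $\frac rp\|\Gamma\|^2=-\operatorname{Re}\langle W,F'\rangle$. By Cauchy–Schwarz, $\|\Gamma\|^2\le\theta\langle W,SW\rangle$. It follows that
$$\langle V,SV\rangle=\langle W,SW\rangle-\|\Gamma\|^2\ge(1-\theta)\langle W,SW\rangle\ge\frac{1-\theta}{\theta+1/\sigma(2\alpha)}\,\|V-\Pi V\|^2. \tag{8}$$

**Constructing the kernel.** Let $G=(I+h\mathcal L)^{-1}$, so that
$$\frac1{1+h}-G=\frac h{1+h}\,S. \tag{9}$$
By Lemma 3(a), $G$ is compact on $L^2$. It also maps strictly positive polynomials to strictly positive polynomials. Indeed, if $u+h\mathcal Lu=v>0$, then at a minimizer of $u$ we have $\mathcal Lu\le0$, and so $u\ge v>0$ there.

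Let $J$ be the Markov operator with symmetric kernel
$$j(X,Y)\propto(2r+\operatorname{Re}\langle X,Y\rangle)^d.$$
This kernel is positive and concentrates at $Y=X$ as $d\to\infty$. Thus $J$ is a self-adjoint contraction that converges strongly to $I$.

The map $X\mapsto\int j(X,Y)\,Y\,dY$ is equivariant under $U(p)\times U(r)$. Its value at $[I_r;0]$ is fixed by the stabilizer of that point, so the map equals $cX$ for a scalar $c$. Conjugation symmetry shows that $c$ is real. Hence $J=c$ on $\mathcal H_1$, and $c\to1$.

Set $K=JGJ$ and $\kappa=c^2/(1+h)$. The kernel
$$K(X,Y)=\langle j(X,\cdot),G\,j(Y,\cdot)\rangle$$
is positive, symmetric, and of degree at most $d$ in each argument. Also $K=1$ on $\mathcal H_0$ and $K=\kappa$ on $\mathcal H_1$.

Because $G$ is compact, $\kappa-K$ converges in operator norm to the operator in (9). Both operators are self-adjoint and vanish on $\mathcal H_1$. For large $d$, (8) therefore gives (b), and the bound $S\succeq\sigma(2\alpha)$ on $\mathcal P_1^\perp$ completes (a). ∎

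### 5.3 Applying the Main Lemma

The next lemma will identify the null space of the Hessian.

**Lemma 5.** *Let $A$ be a real-linear map on $\mathbb C^{p\times r}$ such that $A(X)$ is tangent at every $X\in\mathrm{St}$. Then $A(X)=\Omega X+X\Omega'$ with $\Omega,\Omega'$ skew-Hermitian.*

*Proof.* Let $x_1,\dots,x_r$ be the columns of $X$, and write column $j$ of $A(X)$ as $\sum_l(A_{jl}x_l+B_{jl}\bar x_l)$. In the identity $X^*A(X)+A(X)^*X=0$, replace each $x_l$ by $\omega_lx_l$ with $|\omega_l|=1$. Comparing Fourier coefficients in $\omega$ gives
$$\begin{aligned}x_i^*B_{jl}\bar x_l&=0, & x_i^*A_{ji}x_i+\overline{x_j^*A_{ij}x_j}&=0 &&\text{for all }i,j,l,\\ x_i^*A_{ij}x_j&=0, & x_i^*(A_{jj}+A_{ii}^*)x_j&=0&&\text{for }i\ne j.\end{aligned} \tag{10}$$
These equations hold for all orthonormal frames, and $r\ge2$.

The first equation forces $B_{jl}=0$. The third forces $A_{ij}=c_{ij}I$ for $i\ne j$. The second then gives $c_{ji}=-\bar c_{ij}$, and shows that each $A_{ii}$ is skew-Hermitian. By the fourth, $A_{jj}-A_{11}=c_{jj}I$ with $c_{jj}$ imaginary. Take $\Omega=A_{11}$ and $\Omega'_{lj}=c_{jl}$. ∎

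By Carathéodory's theorem, there are points $X_1,\dots,X_n\in\mathrm{St}$ and probabilities $\pi_i>0$ that integrate $\mathcal P_{2d}$ exactly. Consider the complete graph with weights
$$w_{ij}=\pi_i\pi_jK(X_i,X_j).$$

**Lemma 6.** *The configuration $X=(X_1,\dots,X_n)$ is a trap for these weights.*

*Proof.* Define $(K_\pi u)_i=\sum_j\pi_jK(X_i,X_j)u_j$. Restriction embeds $\mathcal P_d$ isometrically in $L^2(\pi)$. The operator $K_\pi$ agrees with $K$ on this subspace and vanishes on its orthogonal complement. In particular, $K_\pi1=1$ and $K_\pi X=\kappa X$.

Hence (1) holds with $\Lambda_i=\lambda\pi_iI$, where $\lambda=1-\kappa$, and
$$\mathcal E(V)=\langle V,(1-K_\pi)V\rangle_\pi,\qquad Q(V)=\langle V,(\kappa-K_\pi)V\rangle_\pi. \tag{11}$$
The configuration is not synchronized, because $\sum_i\pi_iX_i=0$.

Let $V$ be tangent. Write $V=V'+V''$, where $V'$ has entries in $\mathcal P_d$ and $V''\perp\mathcal P_d$. Since $F_\Gamma$ is normal and has degree $2\le d$,
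$$\operatorname{Re}\langle V',F_\Gamma\rangle_{L^2}=\operatorname{Re}\langle V,F_\Gamma\rangle_\pi=0.$$
So the polynomial $V'$ is admissible, and Lemma 4 gives
$$Q(V)\ge\delta\|V'-\Pi V'\|^2+\kappa\|V''\|_\pi^2\ge0.$$

If $Q(V)=0$, then $V_i=A(X_i)$ for a real-linear map $A$. The nonnegative quartic polynomial $\|Y^*A(Y)+A(Y)^*Y\|^2$ vanishes at every $X_i$. Its integral is therefore zero, and it vanishes on all of $\mathrm{St}$. By Lemma 5, $V$ is a symmetry direction. ∎

### 5.4 Putting it All Together

Replace the weights by nearby positive rationals. By Lemma 2(a), the new objective has a local minimizer near the orbit of $X$. After applying a symmetry, this minimizer is near $X$ itself, so it is a trap by Lemma 2(b). Rescaling gives a trap for integer weights. Denote the trap, its weights and its multipliers again by $X$, $w_{ij}$ and $\Lambda_i$.

Choose an integer $M$ larger than every $w_{ij}$ and every $\|\Lambda_i\|_{\mathrm{op}}$. Replace each vertex by a clique of $M$ vertices, and join cliques $i$ and $j$ by $w_{ij}$ disjoint perfect matchings. The result is a connected simple graph. Place $X_i$ at every vertex of clique $i$. Then (1) holds with the same multipliers.

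Split a tangent direction as $\bar V+V^\circ$, where $\bar V$ is constant on each clique and $V^\circ$ has mean zero on each clique. Both parts are tangent, and the Laplacian and the multipliers preserve this orthogonal splitting. The Laplacian of a clique acts as $M$ on mean-zero vectors. Therefore
$$Q_{\mathrm{new}}(\bar V+V^\circ)\ge M\,Q(\bar V)+\Big(M-\max_i\|\Lambda_i\|_{\mathrm{op}}\Big)\|V^\circ\|^2,$$
and the lifted configuration is a trap.

This proves the first statement of Theorem 1. For the second, Proposition 2 covers $p=r$, and the theorem of McRae and Boumal covers $2p\ge3r$. ∎

## 6 Proof of Theorem 2

The main step is to show that the right side of (5) is negative off the diagonal. We use the following scalar bound.

**Lemma 7.** *Let $0\le\beta\le1$, $|1-\nu|\le1$ and $a=\operatorname{Re}\nu$. Then*
$$\big|(1+\beta)a+2\beta\nu^2+2\nu^3\big|\le(1+\beta)\,a\,(1+4a).$$

*Proof.* We have $0\le a\le2$, and $q=|\nu|^2$ lies in $[a^2,2a]$. The square of the left side equals
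$$(1+\beta)^2a^2+4(1+\beta)a\big[\beta(2a^2-q)+4a^3-3aq\big]+4q^2(\beta^2+2\beta a+q).$$
This is convex in $q\ge0$, so it suffices to check the endpoints. At $q=a^2$ and $q=2a$ it equals, respectively,
$$a^2(1+\beta+2\beta a+2a^2)^2\qquad\text{and}\qquad a^2\big[(1-3\beta)^2+8(1+\beta)^2a+16(1+\beta)a^2\big].$$
Both are at most $(1+\beta)^2a^2(1+4a)^2$. ∎

Since $X^*Y$ is a contraction, every eigenvalue $\nu$ of $N$ satisfies $|1-\nu|\le1$. The real parts of these eigenvalues are nonnegative and sum to $x$. Summing Lemma 7 over them, with algebraic multiplicity, gives
$$\frac{\big|(1+\beta)x+2\beta\operatorname{tr}N^2+2\operatorname{tr}N^3\big|}{|1+z|^2}\le(1+\beta)\,x\,\frac{1+4x}{(1+x)^2}\le\frac43(1+\beta)x.$$
For the remaining terms of (5), the conditions $k\ge1$ and $x\ge0$ give
$$\operatorname{Re}\frac{z(k+z)}{1+z}=x+(k-1)\frac{x+|z|^2}{|1+z|^2}\ge x,\qquad \operatorname{Re}\frac z{(1+z)^2}=\frac{x+(2+x)|z|^2}{|1+z|^4}\ge0 .$$

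For $R\in U(r)$, define
$$\mathcal A(X,Y,R)=\mathbb E\,\frac{d^2}{d\varepsilon^2}\rho(X(\varepsilon)R,Y(\varepsilon))\Big|_0.$$
Since $\beta\le1/3$, we have shown that
$$\mathcal A(X,Y,I)\le-2x+\tfrac{16}9x=-\tfrac19\|X-Y\|^2. \tag{12}$$

The function $\mathcal A$ is smooth on a compact manifold, so it has a smooth extension to the ambient space with bounded second derivatives. Also $\mathcal A(X,X,R)=0$, because $\rho(X(\varepsilon)R,X(\varepsilon))$ is constant in $\varepsilon$. Taking a mixed second difference in $Y$ and $R$ yields
$$|\mathcal A(X,Y,R)-\mathcal A(X,Y,I)|\le C_0\|X-Y\|\,\|R-I\|, \tag{13}$$
where $C_0$ depends only on $r$ and $p$.

Now change variables to $\tilde X_i=X_iZ_i^*$ and $\tilde R_{ij}=Z_iR_{ij}Z_j^*$, which leaves the form of (3) unchanged. Move all the $\tilde X_i$ along (4) with a common $\Gamma$. At a second-order critical point, (12) and (13) give
$$0\le\sum_{ij}w_{ij}\mathcal A(\tilde X_i,\tilde X_j,\tilde R_{ij})\le\sum_{ij}w_{ij}\Big(-\tfrac19\|\tilde X_i-\tilde X_j\|^2+C_0\|\tilde X_i-\tilde X_j\|\,\|\tilde R_{ij}-I\|\Big).$$
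Since $\|\tilde R_{ij}-I\|=\|R_{ij}-Z_i^*Z_j\|$, Cauchy–Schwarz proves the theorem with $C=81C_0^2$. ∎

## 7 Conclusion

We showed that least-squares unitary synchronization is benign on all connected graphs exactly when $p\ge\lceil3r/2\rceil$. The conjectured rank $r+1$ is attainable with a logarithmic loss. Two quantitative questions remain. We have not determined the size of the smallest counterexample graphs. Under noise, the logarithmic loss defines an estimator different from least squares, and Theorem 2 establishes its stability but not its statistical efficiency.

## Appendix A: Proof of Lemma 2

We use the Morse–Bott criterion. Suppose that $X$ lies on a submanifold of critical points, that $Q\succeq0$ at $X$, and that the null space of $Q$ is the tangent space of this submanifold. Choose local coordinates $(u,v)$ in which the submanifold is $\{v=0\}$. Then $f(u,0)$ is constant, $\partial_vf(u,0)=0$, and $\partial_v^2f\succ0$ nearby. So $f\ge f(X)+c|v|^2$ near $X$ for some $c>0$.

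(a) Apply the criterion to the orbit of $X$, which is compact. By invariance, the orbit has arbitrarily small open neighborhoods $\mathcal U$ with $\min_{\partial\mathcal U}f>f(X)$. Gradient flow started in $\mathcal U$ below this boundary value cannot leave $\mathcal U$. A continuous function sufficiently close to $f$ attains its minimum over $\overline{\mathcal U}$ in the interior.

(b) Let $N_0=\dim\mathrm{St}^n$, and let $N_1$ be the dimension of the orbit of $X$. The Hessian at $X$ has $N_0-N_1$ positive eigenvalues, so the Hessian at $X'$ has at least that many. Its null space contains the symmetry directions at $X'$, which have dimension at least $N_1$ by lower semicontinuity of rank. These dimensions exhaust the tangent space, so $X'$ is a trap. ∎

## Appendix B: Proof of Proposition 1

For a critical point $X$, let $X_i^{m,s}=(X_i\otimes I_m)\oplus I_s$. This configuration is critical, with multipliers $(\Lambda_i\otimes I_m)\oplus0$. Let $(H_a)$ be an orthonormal basis of the Hermitian $m\times m$ matrices. The tangent directions at $X^{m,s}$ are
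$$\begin{bmatrix}\sum_aV_i^a\otimes H_a&B_i\\-B_i^*(X_i\otimes I_m)&\Omega_i\end{bmatrix},$$
where each $V^a$ is tangent at $X$, $B_i$ is arbitrary, and $\Omega_i$ is skew-Hermitian. By (2), the Hessian form splits as
$$\sum_aQ(V^a)+\sum_b\tilde Q(b)+\mathcal E(\Omega),\qquad\tilde Q(b):=\mathcal E(b)+Q(b^*X).$$
Here $b$ runs over the $ms$ blocks of $B$ with values in $\mathbb C^p$, and (2) is applied to the row vectors $b_i^*X_i$.

The symmetry directions at $X^{m,s}$ are exactly those in which each $V^a$ is a symmetry direction, $\Omega$ is constant, and each block has the form $b_i=b_0+X_ic$ for constant vectors $b_0,c$. The forms $Q$ and $\tilde Q$ do not depend on $m$ or $s$. So if $X^{1,1}$ is a trap, then every $X^{m,s}$ is a trap.

Take $X$ from Lemma 6. Then $\lambda=f(X)/r>0$. By Lemma 4(a) and (11), $\mathcal E(u)\ge\lambda\|u\|_\pi^2$ whenever $u$ has mean zero. Write $b=b_0+b'$, where $b_0$ is the mean. Since $(\kappa-K_\pi)(b_0^*X)=0$,
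$$\tilde Q(b)=\mathcal E(b')+\mathcal E(b'^*X)-\lambda\|X^*b'\|_\pi^2\ge\lambda\|(I-XX^*)b'\|_\pi^2+\mathcal E(b'^*X).$$
The right side is nonnegative, and it vanishes only if $b_i'=X_ic$ for a constant $c$. Hence $X^{1,1}$ is a trap.

By Lemma 2(b), this remains true after the rational perturbation in Section 5.4. The multipliers of all the $X^{m,s}$ have the same operator norms, so one clique size $M$ works for all of them. ∎

## Appendix C: Proof of Proposition 2

Take all $Z_j=I$. The loss is at most $C\|X-Y\|^2$, so on the $n$-cycle the configuration $X_j=\operatorname{diag}(e^{2\pi\mathrm ij/n},1,\dots,1)$ has objective at most $C'/n$.

For large $n$, neighboring matrices are uniformly close on the compact set where the objective is at most $2C'/n$. On this set, the winding number
$$\frac1{2\pi}\sum_j\operatorname{Arg}\det(X_j^*X_{j+1})$$
is continuous and integer-valued. Minimize the objective over the part with winding number one. The minimum is at most $C'/n$, so the minimizer is interior to that part. It is therefore a local minimizer, and it is not synchronized. Gradient flow started nearby preserves the winding number. ∎

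## Appendix D: Proof of Proposition 3

**The spectrum.** A character $\chi$ of $\mathcal G$ is determined by its frequency $m\in\mathbb Z_{60}$ under global phases and its frequencies $t_1,\dots,t_4\in\mathbb Z_3$ under cube roots in each coordinate. These satisfy $m\equiv\sum_it_i\pmod3$. Let $T=\{i:t_i\ne0\}$, and let $\tau_i$ be the involution that moves $a_i$ to the unused row.

On functions $u(a)\chi(\omega)$, one third of the graph Laplacian $L$ acts as
$$c_m+|T|+\sum_{i\notin T}(I-\tau_i),\qquad c_m=\frac13\left(19-\frac{\sin(19\pi m/60)}{\sin(\pi m/60)}\right),\quad c_0=0 .$$
Here $c_{\pm1}=0.9917\ldots$ and $c_{\pm2}=3.420\ldots$. For $3\le|m|\le30$, we have $c_m\ge(19-1/\sin(\pi/20))/3>4$.

The entries $X_{bi}=\omega_i\mathbf 1\{a_i=b\}$ have eigenvalue $1+c_1$. So $X$ is critical, and $Q$ is a positive multiple of the form of $S=L/3-1-c_1$. On a nontrivial character,
$$S\succeq c_m+|T|-1-c_1\ge0,$$
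because $m=0$ forces $|T|\ge2$ and $m=\pm1$ forces $|T|\ge1$.

A null vector on a nontrivial character must have $\chi=\omega_i^{\pm1}$, with $u$ invariant under $\tau_j$ for all $j\ne i$. These moves connect all arrangements with the same $a_i$. Hence such a null vector is a linear combination of entries of $X$ and $\bar X$.

**Nonnegativity.** Let $V$ be tangent, and let $u_{bi}(a)$ be the average of the entry $V_{bi}$ over $\omega$. Tangency says that
$$V_{a_i,j}=-\omega_i\omega_j\overline{V_{a_j,i}}.$$
So the coefficient of $\omega_i\omega_j$ in $V_{a_i,j}$ is $-\overline{u_{a_j,i}(a)}$. On this character, $S$ is at least $c_2-c_1+1$ if $i\neq j$, and at least $c_2-c_1$ if $i=j$.

Keep only these coefficients and the trivial character, and put $\gamma=c_2-2c_1>1.4$. Summing over $a$ and averaging over $\omega$, we find that $\langle V,SV\rangle$ is at least the sum over $(b,i)$ of
$$\sum_{\{a,\tau_ja\}}|u(a)-u(\tau_ja)|^2-(1+c_1)\sum_{a:\ b\text{ unused}}|u(a)|^2+\gamma\sum_{a:\ b\text{ used}}|u(a)|^2-\sum_{a:\ a_i=b}|u(a)|^2,$$
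where $u=u_{bi}$.

The arrangements $a$ are partitioned into stars. Each star has a center in which row $b$ is unused, and four leaves $\tau_ja$. Drop the edges between stars and minimize over the values at the leaves. The remaining coefficient of $|u|^2$ at a center is
$$\frac{3\gamma}{1+\gamma}+\frac{\gamma-1}{\gamma}-(1+c_1)>\frac74+\frac27-2>0.$$
Thus $Q(V)\ge0$. Equality forces every $u_{bi}$ to vanish, and then $V=A(X)$ for a real-linear map $A$.

**The null space.** The characters compared in deriving (10) remain distinct on $\mathcal G$. So (10) holds whenever the $x_i$ are distinct standard basis vectors. It follows that $B_{jl}=0$, and that $A_{ij}$ is diagonal for $i\ne j$. Since $p\ge3$, each such $A_{ij}$ is a scalar $c_{ij}$, with $c_{ji}=-\bar c_{ij}$. Since $r\ge3$, the matrices $A_{jj}$ share one skew-Hermitian off-diagonal part. Their diagonals are imaginary. Therefore
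$$A(X)=\Omega X+X\Omega'+\mathrm i\,\Phi\circ X,$$
where $\Omega,\Omega'$ are skew-Hermitian, $\Phi$ is real, and $\circ$ is the entrywise product.

These directions form the image of the differential at zero of the map
$$(\Omega,\Omega',\Phi)\longmapsto e^{\Omega}\big((e^{\mathrm i\Phi_{bi}})_{b,i}\circ X\big)e^{\Omega'},$$
applied at every vertex. Each configuration $X'$ in its image is feasible and satisfies $SX'=0$, so it is critical. Restricting the map to a complement of the kernel of its differential gives, locally, a submanifold of critical points whose tangent space is the null space of $Q$. By the criterion in Appendix A, $X$ is a local minimizer. It is not synchronized, so it is spurious. ∎
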